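# Ties Count: The Optimal Distortion of AI Alignment with Ties, Rating Scales and Arbitrary Finite Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models are aligned using comparisons from annotators who disagree with one another. When each annotator makes one forced Bradley–Terry choice at inverse temperature $\beta$, every alignment method can lose a factor of about $\beta/2$ in average utility, and Nash learning from human feedback attains this distortion. Practical interfaces, however, also offer a tie or a rating scale, and the optimal distortion for such feedback has been unknown. In this paper, we determine the minimax distortion of every feedback format with finitely many answers. It equals the value of a semi-infinite linear program over scores for the answers, and it is attained by self-play in a game that need not be zero-sum. For rating scales we solve the program asymptotically. The best scale with $2K$ answers has distortion $(1+o(1))(\beta/2)^{1/K}$, and the best with $2K+1$ answers has distortion $(1+o(1))(K\beta/\ln\beta)^{1/K}$. Finally, we exhibit a three-answer model in which Nash learning has distortion at least $\beta/4$, while self-play that penalizes ties has distortion at most $5$.

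## 1 Introduction

Learning from human comparisons is a standard step in training language models (Ouyang et al., 2022). The people who supply the comparisons have different tastes, and a comparison does not say how much its author cares. A large group that is nearly indifferent can therefore outvote a small group with much at stake. The resulting loss is measured by the *distortion*: the worst-case ratio between the best achievable average utility and that of the learned policy.

Two approaches to aggregation are widely studied. Reinforcement learning from human feedback (RLHF) fits a single reward model. Nash learning from human feedback (NLHF) solves a zero-sum game whose payoffs are win rates (Munos et al., 2024). Gölz, Haghtalab and Yang (2025) proved that NLHF has distortion $\frac\beta2\coth\frac\beta2$ under individual Bradley–Terry models. They also proved that no method does better from one binary comparison per annotator.

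This leaves open how much a slightly richer answer can achieve. Chatbot Arena lets users declare a tie (Chiang et al., 2024), and the annotators of Llama 2 graded the strength of each preference (Touvron et al., 2023). Echenique et al. (2026) showed that real-valued response times can remove the distortion entirely. To our knowledge, neither the optimal distortion nor an optimal method was known for formats between these extremes, even for a single tie button.

In this work, we answer the question for all finite formats. The contributions are as follows.

1. We characterize the minimax distortion exactly, for any format with finitely many answers. Annotators may have unknown response styles that are correlated with their utilities. The upper bound holds for passive data and any closed convex policy class. The lower bound holds for all methods, including adaptive ones.
2. We determine the distortion of a rating scale up to a factor depending only on its length, and that of the best scale of each length up to $1+o(1)$. A target distortion $D>1$ requires exactly $(2+o(1))\log_D\beta$ answers.
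3. We show that zero-sum preference games, which are optimal for forced choices, can be suboptimal by a factor $\Omega(\beta)$ once ties are allowed.

## 2 Related Works

**Distortion of Alignment:** Distortion was introduced by Procaccia and Rosenschein (2006). The closest work to ours is Gölz et al. (2025). We adopt their benchmark, and we generalize two of their arguments: bounding win rates by linear functions, and hiding one good alternative among many poor ones. Alipour and Goyal (2026) analyzed voting rules under Plackett–Luce rankings, and Brodkey et al. (2026) gave groupwise guarantees. Halpern et al. (2026) survey the area.

**Abstention and Preference Strength:** Voting with probability proportional to utility nearly maximizes welfare (Caragiannis and Procaccia, 2011), and costly participation has a similar effect for two candidates (Krishna and Morgan, 2015). A sign that is reported with probability proportional to the magnitude is unbiased up to scale. Wen et al. (2017) used this for gradient compression and Jin et al. (2023) for majority vote. We use a noisy version of it to construct long scales. Abstention and intensities were studied in other distortion models by Ghodsi et al. (2019) and Kahng et al. (2023). Geometrically spaced thresholds are familiar from noiseless elicitation (Benadè et al., 2021; Amanatidis et al., 2021), where the bounds grow with the number of alternatives. Ours do not.

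**Self-Play and Duality:** Swamy et al. (2024) solved zero-sum preference games by no-regret self-play. Comparing a challenger with a random set of opponents underlies stable lotteries (Ebadian et al., 2022) and multi-player alignment games (Cai and Zheng, 2026). Duality between linear statistics and indistinguishable mixtures is a known principle in functional estimation (Polyanskiy and Wu, 2019). We show that these two tools give exactly matching bounds on distortion.

## 3 Problem Setup

There are $m$ alternatives. An annotator is a pair $(u,s)$, where $u\in[0,\beta]^m$ is a utility vector and $s\in\mathcal S$ is a *response style*. Gölz et al. (2025) use utilities in $[0,1]$ and inverse temperature $\beta$. We multiply their utilities by $\beta$, which changes no ratio. The population is an arbitrary distribution $\mathcal D$ over pairs $(u,s)$. We write $U(x)=\mathbb E_{\mathcal D}[u(x)]$, and $U(\pi)=\sum_x\pi(x)U(x)$ for a distribution $\pi$ on $[m]$, called a policy.

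A *feedback format* consists of a number $k$ of slots, a finite answer set $\mathcal R$, and answer probabilities $P(r\mid z_1,\dots,z_k;s)$. When shown $(x_1,\dots,x_k)\in[m]^k$, the annotator $(u,s)$ answers $r$ with probability
$$P\big(r\mid u(x_1),\dots,u(x_k);s\big).$$
One alternative may fill several slots. The format is *pairwise* if $k=2$ and $P$ depends on the utilities only through the gap $t=z_1-z_2$. We then write $P(r\mid t;s)$. The Bradley–Terry format has one style and $P(\text{win}\mid t)=\sigma(t)=1/(1+e^{-t})$.

A *rule* knows the format and a nonempty closed convex set $\Pi$ of policies, such as a KL ball around a reference policy. It does not know $\mathcal D$ and never observes $u$ or $s$. It shows one tuple to each of $n$ independent annotators, possibly adaptively, and outputs $\hat\pi_n\in\Pi$. Its distortion is
$$\sup_{\mathcal D,\Pi}\ \limsup_{n\to\infty}\ \frac{\max_{\pi\in\Pi}U(\pi)}{\mathbb E\,U(\hat\pi_n)},\tag{1}$$
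where the supremum is over instances with a positive numerator. Let $D_m$ be the infimum of (1) over all rules. The *minimax distortion* of the format is $\sup_m D_m$.

## 4 The Minimax Distortion of a General Feedback Format

In this section, we compare a challenger, indexed by $0$, with $k$ independent draws from a policy, indexed by $1,\dots,k$. A *pattern* $p\in\{0,\dots,k\}^k$ says which of them fills each slot. For $z=(z_0,\dots,z_k)$, let $z_p=(z_{p_1},\dots,z_{p_k})$. A *score* $h$ assigns a real number to each pattern and answer. We define
$$\Phi_h(z_0,\dots,z_k;s)=\sum_{p,r}h(p,r)\,P(r\mid z_p;s),\qquad H=\sum_p\max_r|h(p,r)|.$$

**Definition 1 (Certificate).** A score $h$ is a *$D$-certificate* if, for every style $s$, every $v\in[0,\beta]$ and every finitely supported distribution $G$ on $[0,\beta]$,
$$\mathbb E\,\Phi_h(v,V_1,\dots,V_k;s)-\mathbb E\,\Phi_h(V_0,V_1,\dots,V_k;s)\ \ge\ v-D\,\mathbb E V_0,\tag{2}$$
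where $V_0,\dots,V_k$ are i.i.d. from $G$. Let $D^*$ be the infimum of all $D$ that admit a certificate, with $\inf\emptyset=\infty$.

The constraints (2) are linear in the finitely many unknowns $(h,D)$ and do not involve $m$. Taking $v=\beta$ and $G=\delta_\beta$ shows that $D^*\ge1$.

> **Algorithm 1: Scored Self-Play**
>
> **Input:** a score $h$, the class $\Pi$, a number of steps $T$, and the empirical answer distribution $\hat P(\cdot\mid x_1,\dots,x_k)$ of every tuple.
>
> 1. For $x=(x_0,\dots,x_k)$, set $\hat M(x)=\sum_{p,r}h(p,r)\hat P(r\mid x_p)$.
> 2. Choose any $\pi_1\in\Pi$, and set $\eta=\sqrt{2/(mT)}/H$.
> 3. For $i=1,\dots,T$, compute $b_i(x_0)=\mathbb E\,\hat M(x_0,Y_1,\dots,Y_k)$ with $Y_1,\dots,Y_k$ i.i.d. from $\pi_i$. Let $\pi_{i+1}$ be the Euclidean projection of $\pi_i+\eta b_i$ onto $\Pi$.
> 4. Return $\bar\pi=\frac1T\sum_{i=1}^T\pi_i$.

**Theorem 1.** *For every feedback format and every $m$,*
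$$\Big(\frac1{D^*}+\frac1m\Big)^{-1}\le D_m\le D^*.$$
*In particular, the minimax distortion equals $D^*$. If $D^*<\infty$, then a $D^*$-certificate exists.*

*Moreover, suppose that tuples are assigned independently of the annotators and their answers, and that each tuple is shown at least $N$ times. If $h$ is a $D$-certificate, then with probability at least $1-\delta$ Algorithm 1 satisfies*
$$D\,U(\bar\pi)\ \ge\ \max_{\pi\in\Pi}U(\pi)-2H\sqrt{\frac{2\ln\big(2(k+1)^km^k/\delta\big)}{N}}-H\sqrt{\frac{2m}{T}}.\tag{3}$$

**Remark 1.** Passive sampling from any full-support distribution on tuples is therefore minimax optimal. The game in Algorithm 1 need not be zero-sum, but no equilibrium has to be computed. The guarantee is linear in the policy, so small regret suffices. For fixed $k$, the running time is polynomial in $n$, $m$ and $T$, given projections onto $\Pi$.

For pairwise formats, the program reduces to a question about functions of one variable. A *score curve* is a family of functions
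$$\varphi_s(t)=\sum_r h_+(r)\big[P(r\mid t;s)-P(r\mid0;s)\big]+\sum_r h_-(r)\big[P(r\mid-t;s)-P(r\mid0;s)\big],$$
with the same real coefficients $h_\pm(r)$ for all styles.

**Theorem 2.** *A pairwise format has a $D$-certificate if and only if some score curve satisfies*
$$\mathbb E\,\varphi_s(v-V)-\mathbb E\,\varphi_s(V'-V)\ \ge\ v-D\,\mathbb EV\tag{4}$$
*for all $s,v,G$, where $V,V'$ are i.i.d. from $G$. Every such curve satisfies, for $t\in[0,\beta]$,*
$$t\le\varphi_s(t)\le Dt,\qquad -Dt\le\varphi_s(-t)\le\varphi_s(t)+(2D-4)t\le3Dt.\tag{5}$$
*Conversely, suppose that a score curve satisfies $\varphi_s(t)\ge t$ on $[0,\beta]$ and $|\varphi_s(t)|\le\Delta|t|$ on $[-\beta,\beta]$ for all $s$. Then $D^*\le3\Delta$. If every $\varphi_s$ is also odd, then $D^*\le\Delta$.*

**Corollary 1.** *The following hold for pairwise formats.*

1. *Suppose that there is one style and two answers, with $P(\mathrm{win}\mid t)=(1+g(t))/2$ for an odd $g$ that is positive on $(0,\beta]$. Then*
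$$D^*=\frac{\sup_{0<t\le\beta}g(t)/t}{\inf_{0<t\le\beta}g(t)/t}.$$
2. *$D^*=1$ if and only if some score curve has $\varphi_s(t)=t$ for all $s$ and all $t\in[-\beta,\beta]$.*
3. *Suppose that the annotator answers "different" with probability $|t|/\beta$ and "tie" otherwise. Then $D^*=2$.*

**Remark 2.** With $g(t)=\tanh(t/2)$, the first part recovers the value $\frac\beta2\coth\frac\beta2$ of Gölz et al. (2025). With $g=\operatorname{sign}$ it gives $D^*=\infty$. Thus the exact direction of a preference gives no finite guarantee by itself. By the third part, one random bit about its size guarantees half of the optimal utility, even though nobody says which alternative they prefer.

## 5 Alignment with Ties and Rating Scales

In this section, we apply the characterization to the cumulative logit model of graded answers (McCullagh, 1980). A *scale* has thresholds $0\le\theta_1<\dots<\theta_K$. The annotator perceives $t+Z$, where $Z$ is standard logistic. The answer names the cell containing $t+Z$ in the partition of $\mathbb R$ by the cutpoints $\pm\theta_1,\dots,\pm\theta_K$.

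If $\theta_1=0$, the choice is forced and there are $2K$ answers. If $\theta_1>0$, the central cell is a tie and there are $2K+1$ answers. For $K=1$, these are the Bradley–Terry model and the tie model of Rao and Kupper (1967).

Each threshold $\theta$ defines a vote in $\{-1,0,1\}$, which reports the sign of $t+Z$ if $|t+Z|>\theta$ and abstains otherwise. Its mean is
$$g_\theta(t)=\sigma(t-\theta)-\sigma(-t-\theta)=\frac{\sinh t}{\cosh t+\cosh\theta}.$$
Integrating the two tail probabilities gives
$$\int_0^\infty g_\theta(t)\,d\theta=\mathbb E[t+Z]=t.\tag{6}$$
A continuum of thresholds would thus recover the utility gap without bias. The next two theorems quantify what is lost with finitely many.

**Theorem 3.** *Consider a scale with $\theta_K\le\beta$. Put $\theta_{K+1}=\beta$ and*
$$\Gamma=\max\Big\{\frac{e^{\theta_1}}{1+\theta_1},\ \max_{1\le j\le K}\frac{1+\theta_{j+1}}{1+\theta_j}\Big\}.$$
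*Then $c_K\Gamma\le D^*\le6(K+1)\Gamma$, where $c_K>0$ depends only on $K$.*

**Remark 3.** For the Rao–Kupper model with $0<\theta\le\beta$, this gives $D^*=\Theta\big((\beta+e^\theta)/(1+\theta)\big)$. A narrow tie band gives weak preferences too much weight. A wide band gives them too little.

Annotators may also interpret a scale differently. We say that a scale has *miscalibration* $\kappa\ge1$ if the styles are $s\in[1,\kappa]$ and style $s$ uses the thresholds $s\theta_1,\dots,s\theta_K$. As in Section 3, the style may be correlated with the utilities. The model above is the case $\kappa=1$.

**Theorem 4.** *The following hold as $\beta\to\infty$.*

1. *Fix $K\ge1$ and $\kappa\ge1$. The infimum of $D^*$ over all scales with miscalibration $\kappa$ is*
$$(1+o(1))\Big(\frac{\kappa^{K-1}\beta}{2}\Big)^{1/K}\ \text{ for $2K$ answers},\qquad(1+o(1))\,\kappa\Big(\frac{K\beta}{\ln\beta}\Big)^{1/K}\ \text{ for $2K+1$ answers}.$$
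2. *Fix $D>1$ and let $\kappa=1$. The least number of answers of a scale with $D^*\le D$ is $(2+o(1))\ln\beta/\ln D$.*

**Remark 4.** For $\kappa=1$, the leading terms are as follows. Only the first was previously known.

| Answers | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Distortion | $\frac\beta2$ | $\frac{\beta}{\ln\beta}$ | $(\frac\beta2)^{1/2}$ | $(\frac{2\beta}{\ln\beta})^{1/2}$ | $(\frac\beta2)^{1/3}$ | $(\frac{3\beta}{\ln\beta})^{1/3}$ |

The scores that attain part 1 have $H=(1+o(1))\beta$. Relative to the utility range $\beta$, the sampling error in (3) is therefore $O(\sqrt{\ln(m/\delta)/N})$. These scores are odd, so Algorithm 1 reduces to NLHF with graded payoffs.

Odd scores are not always enough. Consider a format with the answers win, loss and tie, in which the tie threshold is random. A style is a distribution of the threshold $\theta$ on $[0,\beta]$. We assume that every style has an atom of mass at least $\alpha>0$ at zero, and a density $f_s$ on $(0,\beta]$ with
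$$0<\rho_-\le\beta f_s(\theta)\le\rho_+.$$
Given the style, $\theta$ is independent of $u$ and $Z$. The answer is a tie if $|t+Z|\le\theta$, and is the sign of $t+Z$ otherwise. The atom models annotators who ignore the tie button.

Call a rule *majoritarian* if, for two alternatives and unconstrained $\Pi$, its output converges in probability to the alternative that is strictly more likely to win, whenever there is one. RLHF and NLHF are majoritarian, whether they discard ties or count them as half a win.

**Theorem 5.** *In this format, the score*
$$h(\mathrm{win})=\frac3\alpha,\qquad h(\mathrm{loss})=-\frac3\alpha,\qquad h(\mathrm{tie})=-\frac\beta{\rho_-}$$
*on the pattern $(0,1)$, and zero on the other patterns, is a $D$-certificate with $D=\frac3{2\alpha}+\frac{2\rho_+}{\rho_-}$ for every $\beta>0$. Every majoritarian rule has distortion at least $\alpha\beta/2$. If ties are replaced by fair coin flips before the rule sees them, the minimax distortion is also at least $\alpha\beta/2$.*

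**Remark 5.** Suppose that half of the annotators never tie and the others have uniform thresholds, independently of their utilities. Then Algorithm 1 has distortion at most $5$, while NLHF has distortion at least $\beta/4$. For $\beta>3$, the score treats a tie as worse than a loss. The reason is that the tie rate measures the size of utility gaps, which suffices for constant distortion as in Corollary 1. Wins and losses are needed only for gaps at the noise level.

## 6 Conclusion

We characterized the minimax distortion of alignment for every finite feedback format and showed that scored self-play attains it. For rating scales, this gives the sharp tradeoff between the number of answers and the distortion. It also shows that tie rates can carry information that zero-sum preference games discard. The results assume that the family of possible response styles is known and, as in Gölz et al. (2025), concern a single prompt. Learning that family from data and generalizing across prompts remain open.

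## References

- Alipour, H. and Goyal, M. Utilitarian distortion under probabilistic voting. arXiv:2602.11152, 2026.
- Amanatidis, G., Birmpas, G., Filos-Ratsikas, A., and Voudouris, A. A. Peeking behind the ordinal curtain: Improving distortion via cardinal queries. *Artificial Intelligence*, 2021.
- Benadè, G., Nath, S., Procaccia, A. D., and Shah, N. Preference elicitation for participatory budgeting. *Management Science*, 2021.
- Borwein, P. and Erdélyi, T. *Polynomials and Polynomial Inequalities*. Springer, 1995.
- Brodkey, J., Tamez, R., and Roth, A. Groupwise distortion guarantees for preference-based alignment. arXiv:2610.05450, 2026.
- Cai, Y. and Zheng, W. Asymptotic universal alignment: A new alignment framework via test-time scaling. arXiv:2601.08777, 2026.
- Caragiannis, I. and Procaccia, A. D. Voting almost maximizes social welfare despite limited communication. *Artificial Intelligence*, 2011.
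- Chiang, W.-L. et al. Chatbot Arena: An open platform for evaluating LLMs by human preference. *ICML*, 2024.
- Ebadian, S., Kahng, A., Peters, D., and Shah, N. Optimized distortion and proportional fairness in voting. *EC*, 2022.
- Echenique, F., Fallah, A., Huang, B., and Jordan, M. I. Response time enhances alignment with heterogeneous preferences. arXiv:2605.06987, 2026.
- Ghodsi, M., Latifian, M., and Seddighin, M. On the distortion value of the elections with abstention. *AAAI*, 2019.
- Gölz, P., Haghtalab, N., and Yang, K. Distortion of AI alignment: Does preference optimization optimize for preferences? arXiv:2505.23749, 2025.
- Halpern, D., Micha, E., Procaccia, A. D., Schiffer, B., Shapira, I., and Zhang, S. AI alignment from social choice perspectives. arXiv:2606.21550, 2026.
- Jin, R., He, X., Zhong, C., Zhang, Z., Quek, T., and Dai, H. Magnitude matters: Fixing signSGD through magnitude-aware sparsification in the presence of data heterogeneity. arXiv:2302.09634, 2023.
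- Kahng, A., Latifian, M., and Shah, N. Voting with preference intensities. *AAAI*, 2023.
- Krishna, V. and Morgan, J. Majority rule and utilitarian welfare. *American Economic Journal: Microeconomics*, 2015.
- McCullagh, P. Regression models for ordinal data. *Journal of the Royal Statistical Society B*, 1980.
- Munos, R. et al. Nash learning from human feedback. *ICML*, 2024.
- Ouyang, L. et al. Training language models to follow instructions with human feedback. *NeurIPS*, 2022.
- Polyanskiy, Y. and Wu, Y. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv preprint, 2019.
- Procaccia, A. D. and Rosenschein, J. S. The distortion of cardinal preferences in voting. *Cooperative Information Agents*, 2006.
- Rao, P. V. and Kupper, L. L. Ties in paired-comparison experiments: A generalization of the Bradley–Terry model. *Journal of the American Statistical Association*, 1967.
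- Swamy, G., Dann, C., Kidambi, R., Wu, Z. S., and Agarwal, A. A minimaximalist approach to reinforcement learning from human feedback. *ICML*, 2024.
- Touvron, H. et al. Llama 2: Open foundation and fine-tuned chat models. arXiv:2307.09288, 2023.
- Wen, W. et al. TernGrad: Ternary gradients to reduce communication in distributed deep learning. *NeurIPS*, 2017.
- Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Proofs

### A.1 Proof of Theorem 1

For a triple $w=(v,G,s)$ as in Definition 1, define the number $c_D(w)=v-D\,\mathbb EV_0$ and the vector $\psi(w)$ with coordinates
$$\psi(w)_{p,r}=\mathbb E\,P\big(r\mid(v,V_1,\dots,V_k)_p;s\big)-\mathbb E\,P\big(r\mid(V_0,V_1,\dots,V_k)_p;s\big).$$
Condition (2) says that $\langle h,\psi(w)\rangle\ge c_D(w)$ for all $w$. We first prove a theorem of the alternative. Its second case gives exact equality, which the lower bound needs because $n\to\infty$.

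**Lemma 1.** *For every $D$, exactly one of the following holds.*

- *(a) A $D$-certificate exists.*
- *(b) Some finitely supported probability distribution $\lambda$ on triples has $\mathbb E_\lambda\psi=0$ and $\mathbb E_\lambda c_D>0$.*

*Proof.* If both held, then $0=\langle h,\mathbb E_\lambda\psi\rangle\ge\mathbb E_\lambda c_D>0$, a contradiction.

Let $\mathcal C$ be the set of finite nonnegative combinations of the vectors $\psi(w)$. We claim that $\mathcal C$ is a linear subspace. The set $\mathcal L=\mathcal C\cap(-\mathcal C)$ is a subspace of a finite-dimensional space, so it is closed. By the definition of $\psi$,
$$\sum_vG(\{v\})\,\psi(v,G,s)=0.$$
Hence $\psi(v,G,s)\in\mathcal L$ whenever $v$ is an atom of $G$. For arbitrary $v$, let $G_\varepsilon=(1-\varepsilon)G+\varepsilon\delta_v$. The vector $\psi(v,G_\varepsilon,s)$ is polynomial in $\varepsilon$ and lies in $\mathcal L$ for $\varepsilon\in(0,1)$. Its limit $\psi(v,G,s)$ therefore lies in $\mathcal L$, and $\mathcal C=\mathcal L$.

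Now suppose that (b) fails. For $y\in\mathcal C$, let
$$F(y)=\sup\Big\{\sum_w\lambda_wc_D(w):\ \lambda\ge0\text{ finitely supported},\ \sum_w\lambda_w\psi(w)=y\Big\}.$$
Then $F>-\infty$, and $F$ is superadditive and positively homogeneous. Since (b) fails, $F(0)=0$. Since $-y\in\mathcal C$, we have $F(y)+F(-y)\le0$, so $F$ is finite.

By the Hahn–Banach theorem, the sublinear function $-F$ dominates a linear function on $\mathcal C$. Thus some $h$ satisfies $\langle h,y\rangle\ge F(y)$ on $\mathcal C$. In particular, $\langle h,\psi(w)\rangle\ge F(\psi(w))\ge c_D(w)$, which is (a). ∎

We now prove the theorem.

*Attainment.* Let $D^*<\infty$. If (b) held at $D^*$, the same $\lambda$ would satisfy (b) at some $D>D^*$. But a certificate remains valid when $D$ increases, so (a) holds at every $D>D^*$. Hence (a) holds at $D^*$.

*Lower bound.* Fix $0<D<D^*$ and take $\lambda$ from (b). Let $A=\mathbb E_\lambda v$ and $B=\mathbb E_\lambda\mathbb EV_0$, so that $A>DB\ge0$.

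For $x\in[m]$, define a population $\mathcal D_x$ as follows. Draw $(v,G,s)\sim\lambda$, assign the style $s$, set $u(x)=v$, and draw all other utilities i.i.d. from $G$. Define $\mathcal D_\emptyset$ in the same way, except that $u(x)$ is also drawn from $G$. The population $\mathcal D_\emptyset$ does not depend on $x$.

Consider any tuple $(x_1,\dots,x_k)$. Form a pattern $p$ by labeling $x$ with $0$ and giving distinct positive labels to the other distinct alternatives in the tuple. The probabilities of answer $r$ under $\mathcal D_x$ and $\mathcal D_\emptyset$ differ by exactly $\mathbb E_\lambda\psi_{p,r}=0$.

By induction over the annotators, the transcript of any adaptive rule has the same law under all the populations $\mathcal D_x$. Let $\Pi$ be the simplex. For each $n$, some $x$ has $\mathbb E\hat\pi_n(x)\le1/m$, and one fixed $x$ has this property for infinitely many $n$. Under $\mathcal D_x$, this alternative has average utility $A$ and all others have $B$. For those $n$,
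$$\mathbb E\,U(\hat\pi_n)\le A/m+B\le A\,(1/m+1/D).$$
Letting $D\uparrow D^*$ proves the lower bound.

*Upper bound.* Let $h$ be a $D$-certificate, and define
$$M(x_0,\dots,x_k)=\mathbb E_{\mathcal D}\,\Phi_h(u(x_0),\dots,u(x_k);s).$$
This is $\hat M$ with the true answer distributions in place of the empirical ones. Apply Hoeffding's inequality to each of the $(k+1)^km^k$ pairs of a pattern and a tuple. With probability at least $1-\delta$,
$$\|\hat M-M\|_\infty\le\varepsilon_N:=H\sqrt{2\ln\big(2(k+1)^km^k/\delta\big)/N}.$$

Fix an annotator $(u,s)$, an alternative $x_0$ and a step $i$. Apply (2) with $v=u(x_0)$ and with $G$ the law of $u(Y)$ for $Y\sim\pi_i$. Average over the annotator and over $x_0\sim\pi$, for any $\pi\in\Pi$. This gives
$$U(\pi)-D\,U(\pi_i)\le\langle b_i,\pi-\pi_i\rangle+2\varepsilon_N.$$
Projected gradient ascent (Zinkevich, 2003) satisfies, for every sequence of vectors $b_i$,
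$$\sum_{i=1}^T\langle b_i,\pi-\pi_i\rangle\le\frac{\|\pi-\pi_1\|_2^2}{2\eta}+\frac\eta2\sum_{i=1}^T\|b_i\|_2^2.$$
Since $\|\pi-\pi_1\|_2^2\le2$ and $\|b_i\|_2^2\le mH^2$, the right side is at most $H\sqrt{2mT}$. Averaging over $i$ and using the linearity of $U$ proves (3). Taking $T=N\to\infty$ and $\delta=1/N$ gives $D_m\le D^*$. ∎

### A.2 Proof of Theorem 2

In a pairwise format, the pattern $(0,0)$ and the patterns without a $0$ contribute equally to the two expectations in (2). The remaining patterns give (4), with
$$h_+=h((0,1),\cdot)+h((0,2),\cdot),\qquad h_-=h((1,0),\cdot)+h((2,0),\cdot).$$
Every choice of $h_\pm$ arises in this way, and subtracting the value at $t=0$ does not change (4). This proves the equivalence.

Fix a style and drop the subscript. Substitute the following choices into (4).

- $v=t$ and $G=\delta_0$ give $\varphi(t)\ge t$.
- $v=0$ and $G=\delta_t$ give $\varphi(-t)\ge-Dt$.
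- $v=0$ and $G=(1-\varepsilon)\delta_0+\varepsilon\delta_t$ give $\varphi(-t)-(1-\varepsilon)(\varphi(t)+\varphi(-t))\ge-Dt$. Letting $\varepsilon\to0$ gives $\varphi(t)\le Dt$.
- $v=t$ and $G=\frac12(\delta_0+\delta_t)$ give $\frac14(\varphi(t)-\varphi(-t))\ge t-Dt/2$.

Together these are (5).

For the converse, note that $\Delta\ge1$. For $v,v'\in[0,\beta]$, we have $\varphi(v-v')\ge v-v'$ if $v\ge v'$, and $\varphi(v-v')\ge\Delta(v-v')$ otherwise. In both cases,
$$\varphi(v-v')\ge v-\Delta v'.\tag{7}$$
Moreover, $\mathbb E\varphi(V'-V)\le\Delta\,\mathbb E|V'-V|\le2\Delta\,\mathbb EV$, and $\mathbb E\varphi(V'-V)=0$ if $\varphi$ is odd. So (4) holds with $D=3\Delta$ in general, and with $D=\Delta$ in the odd case. ∎

### A.3 Proof of Corollary 1

In part 1, the score curves are exactly the multiples of $g$, and they are odd. The first pair of inequalities in (5) gives the lower bound. The converse in Theorem 2 gives the upper bound.

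In part 2, if $D^*=1$, then a $1$-certificate exists by Theorem 1. With $D=1$, (5) forces $\varphi_s(t)=t$ and $\varphi_s(-t)=-t$. The other direction follows from Theorem 2.

In part 3, every score curve is even, so (5) gives $2D-4\ge0$. For the upper bound, take $\varphi(t)=2|t|$. For $y\in[0,\beta]$, let $I=\mathbf 1\{v>y\}$ and $q=\Pr(V>y)$. Then
$$\mathbb E|v-V|=\int_0^\beta(I+q-2Iq)\,dy,\qquad\mathbb E|V'-V|=\int_0^\beta2q(1-q)\,dy.$$
Since $I^2=I$, the left side of (4) equals
$$\int_0^\beta\big[(I-2q)+(I-2q)^2\big]dy\ \ge\ v-2\,\mathbb EV.\qquad∎$$

### A.4 Proof of Theorem 3

We first prove three lemmas, which are also used for Theorem 4.

**Lemma 2.** *For $t,\theta\ge0$, the function $g_\theta(t)$ is nonincreasing in $\theta$, and*
$$1-2e^{\theta-t}\le g_\theta(t)\le\min\Big\{1,\ \frac t2,\ 2te^{t-\theta},\ \frac{3t}{1+\theta}\Big\}.$$
*Moreover, $g_\theta(t)\ge\frac{t}{2(1+t)}$ if $t\ge\theta$, and $g_\theta(t)\ge\frac12te^{-\theta}$ if $t\le\theta$.*

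*Proof.* Monotonicity follows from the formula for $g_\theta$, and gives $g_\theta(t)\le\tanh(t/2)\le\min\{1,t/2\}$. Also $g_\theta(t)\le\sinh t/\cosh\theta\le2te^{t-\theta}$. Therefore $g_\theta(t)/t$ is at most $\min\{1/2,2/\theta\}$ for $t\ge\theta/2$, and at most $2e^{-\theta/2}$ for $t\le\theta/2$. Both quantities are at most $3/(1+\theta)$.

For the lower bounds, $1-g_\theta(t)=\sigma(\theta-t)+\sigma(-\theta-t)\le2e^{\theta-t}$. If $t\ge\theta$, then $g_\theta(t)\ge\frac12\tanh t\ge\frac{t}{2(1+t)}$. If $t\le\theta$, then $g_\theta(t)\ge t/(2\cosh\theta)\ge\frac12te^{-\theta}$. ∎

Every score curve of a scale has the form
$$\varphi(t)=c_0+\sum_ic_i\,\sigma(t-\xi_i),\tag{8}$$
where the $\xi_i$ are the at most $2K$ cutpoints. The coefficients may be arbitrarily large and of either sign. The next lemma shows that $\varphi$ is nevertheless nearly constant away from the cutpoints. It is a Bernstein-type inequality for rational functions (cf. Borwein and Erdélyi, 1995), and we prove the version we need. Let $\Lambda=e^{12K}$.

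**Lemma 3.** *Let $\varphi$ have the form (8). Suppose that $b-a\ge4$ and that no cutpoint lies in $(a,b)$. Define the level of this interval as $\gamma=c_0+\sum_{i:\xi_i\le a}c_i$. Let $M_a$ and $M_b$ bound $|\varphi|$ on $[a+1,a+2]$ and $[b-2,b-1]$, respectively. Then for $t\in[a+2,b-2]$,*
$$\max\{|\varphi(t)-\gamma|,\ |\varphi'(t)|\}\le\Lambda\big(M_ae^{a-t}+M_be^{t-b}\big).$$

*Proof.* Let $d=2K$. Write $\varphi(t)=W(e^t)$, where
$$W(z)=c_0+\sum_i\frac{c_iz}{z+e^{\xi_i}}=\frac{S(z)}{Q(z)},\qquad Q(z)=\prod_i(z+e^{\xi_i}),\qquad\deg S\le d.$$
On the annulus $e^{a+1}\le|z|\le e^{b-1}$, each ratio $|z+e^{\xi_i}|/\max\{|z|,e^{\xi_i}\}$ lies in $[1-1/e,\,1+1/e]$.

Let $\varrho\in\{e^{a+1},e^{b-2}\}$ and $\varrho\le|z|\le e\varrho$. For real $x\in[\varrho,e\varrho]$, it follows that
$$\frac{|Q(x)|}{|Q(z)|}\le\Big(e\cdot\frac{e+1}{e-1}\Big)^d\le6^d.$$
Lagrange interpolation at $d+1$ equally spaced points of $[\varrho,e\varrho]$ gives
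$$|S(z)|\le\Big(\frac{2ed}{e-1}\Big)^d\sum_{j=0}^d\frac1{j!\,(d-j)!}\ \max_{[\varrho,e\varrho]}|S|\ \le\ 18^d\max_{[\varrho,e\varrho]}|S|,$$
because the sum equals $2^d/d!$ and $d!\ge(d/e)^d$. Thus $|W|\le108^dM_a$ on the inner circle of the annulus, and $|W|\le108^dM_b$ on the outer circle.

Expand $W(z)=\sum_{j\in\mathbb Z}w_jz^j$ on the annulus. The constant term of $z/(z+e^{\xi_i})$ is $1$ if $\xi_i\le a$ and $0$ if $\xi_i\ge b$, so $w_0=\gamma$. For $j\ge1$, Cauchy's estimates give
$$|w_{-j}|\le108^dM_ae^{j(a+1)},\qquad|w_j|\le108^dM_be^{-j(b-1)}.$$
Both quantities in the lemma are at most $\sum_{j\ne0}|j||w_j|e^{jt}$. For $0\le x\le1/e$, we have $\sum_{j\ge1}jx^j=x/(1-x)^2\le7x/e$. Apply this with $x=e^{a+1-t}$ and $x=e^{t-b+1}$, and use $7\cdot108^{2K}\le\Lambda$. ∎

**Lemma 4.** *Let $\varphi$ have the form (8) with cutpoints $\pm\theta_j$, and let it satisfy (5). Put $\tau_j=\min\{\theta_j,\beta\}$ for $j\le K$, $\tau_{K+1}=\beta$, and $\ell(x)=\ln(\Lambda(x+2))$. Let $\gamma_j$ be the level of the cell immediately to the right of $\theta_j$. If $\theta_1>0$, let $\gamma_0$ be the level of the central cell.*

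- *(a) If $\tau_1\ge2$, then $e^{\tau_1}\le4\Lambda D\tau_1$ and $|\gamma_0|\le4\Lambda D$.*
- *(b) For $1\le j\le K$, let $t_-=\tau_j+\ell(\tau_j)$ and $t_+=\tau_{j+1}-\ell(\tau_{j+1})$. If $t_-\le t_+$, then*
$$t_+-2D\le\gamma_j\le D(t_-+2).$$
*In all cases $t_+\le D(t_-+4)$. Hence $1+\tau_{j+1}\le C_KD(1+\tau_j)$, where $C_K$ depends only on $K$.*
- *(c) If $\theta_1=0$, then $\tau_2\le(2+o(1))D$ as $\tau_2\to\infty$ with $K$ fixed.*

*Proof.* By (5), $\varphi(0)=0$ and $1\le\varphi'(0)\le D$.

(a) Apply Lemma 3 on $(-\tau_1,\tau_1)$ at $t=0$, with $M_a=3D\tau_1$ and $M_b=D\tau_1$. Both $\varphi'(0)$ and $|\gamma_0|$ are at most $4\Lambda D\tau_1e^{-\tau_1}$, which gives the two claims.

(b) Suppose that $t_-\le t_+$. Then $\tau_j=\theta_j$. Apply Lemma 3 on $(\tau_j,\tau_{j+1})$, with $M_a=D(\tau_j+2)$ and $M_b=D\tau_{j+1}$. By the choice of $\ell$, we obtain $|\varphi-\gamma_j|\le2D$ on $[t_-,t_+]$. The inequalities $\varphi(t_+)\ge t_+$ and $\varphi(t_-)\le Dt_-$ now give the bounds on $\gamma_j$, and hence $t_+\le D(t_-+4)$. This last inequality is trivial if $t_+<t_-$. The final claim follows from $\ell(x)\le x/2+12K+1$.

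(c) Put $b=\tau_2$. Write $\varphi(t)=A\tanh(t/2)+\tilde\varphi(t)$, where $\tilde\varphi$ has the form (8) with no cutpoint in $(-b,b)$. Then $\tilde\varphi(0)=0$, and $|\tilde\varphi|\le3Db+|A|$ on $[-b,b]$. Lemma 3 at $t=0$ gives
$$|A|/2\le D+2\Lambda(3Db+|A|)e^{-b},$$
so $|A|\le(2+o(1))D$. Applying Lemma 3 at $0$ and at $t=b-2\ln b$ gives
$$|\tilde\varphi(t)|\le4\Lambda(3Db+|A|)/b^2=o(1)\cdot D.$$
Therefore $b-2\ln b\le\varphi(t)\le(2+o(1))D$. ∎

We now prove Theorem 3. For the upper bound, take the odd score curve
$$\varphi=2e^{\theta_1}g_{\theta_1}+2\sum_{j=1}^K(1+\theta_{j+1})\,g_{\theta_j}.$$
All terms are nonnegative for $t\ge0$. By Lemma 2, the first term is at least $t$ on $[0,\theta_1]$, and the $j$-th summand is at least $t$ on $[\theta_j,\theta_{j+1}]$. Each of the $K+1$ terms is at most $6\Gamma t$. Theorem 2 gives $D^*\le6(K+1)\Gamma$.

For the lower bound, Theorems 1 and 2 give a curve satisfying (5) with $D=D^*$. Lemma 4(a) gives $e^{\theta_1}/(1+\theta_1)\le\max\{e^2,4\Lambda D^*\}$. Lemma 4(b) bounds each remaining ratio in $\Gamma$ by $C_KD^*$. ∎

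### A.5 Proof of Theorem 4

We call a scale *even* if $\theta_1=0$ and *odd* otherwise, according to its number of answers.

*Part 1, upper bound.* Let $y_1=2$ in the even case and $y_1=(\ln R)/\kappa$ in the odd case. Define $R$ by
$$\beta=y_1R^K/\kappa^{K-1}.$$
Then $R\to\infty$, and $R$ is asymptotic to the value claimed in the theorem. Put $y_j=y_1(R/\kappa)^{j-1}$. Choose $\theta_j=y_j$, except that $\theta_1=0$ in the even case. Consider the score curve
$$\varphi_s=R\sum_{j=1}^Ky_j\,g_{s\theta_j}.$$
Each $\varphi_s$ is an odd function. By Lemma 2, $\varphi_\kappa\le\varphi_s\le\varphi_1$ on $[0,\beta]$.

We first bound $\varphi_\kappa$ from below. The intervals $[\kappa\theta_j,Ry_j]$ cover $[\kappa\theta_1,\beta]$. Let $t$ lie in the $j$-th interval, and apply Lemma 2.

- If $t\ge\kappa\theta_j+\ln R$, the $j$-th term is at least $(1-2/R)Ry_j\ge(1-2/R)t$.
- Otherwise $2(1+t)\le Ry_j$ for large $R$, so the $j$-th term is at least $t$.

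In the odd case, it remains to consider $t\le\kappa\theta_1=\ln R$. There the first term is at least $y_1t/2\ge t$ for large $R$. Thus $\varphi_\kappa(t)\ge(1-2/R)t$ on $[0,\beta]$.

We next bound $\varphi_1$ from above. Let $f_j(t)=y_jg_{\theta_j}(t)/t$. If $\theta_j=y_j$, then $y_j\to\infty$. Lemma 2 gives $f_j(t)\le2/y_j$ for $t\le y_j-2\ln y_j$, and $f_j(t)\le y_j/t$ for all $t>0$. So $f_j\le1+o(1)$ everywhere, and $f_j=o(1)$ uniformly outside $[y_j/2,\,y_j\sqrt R]$.

If $\theta_1=0$, then $f_1(t)\le\min\{1,2/t\}$, and the same statements hold with the interval $(0,y_1\sqrt R]$. For large $R$, the $K$ intervals are disjoint. Hence $\varphi_1(t)\le(1+o(1))Rt$. Dividing the curve by $1-2/R$ and applying Theorem 2 gives $D^*\le(1+o(1))R$.

*Part 1, lower bound.* Take any sequence of scales of the given length with $\beta\to\infty$ and $D=D^*<\infty$. By Theorems 1 and 2, there are coefficients $c_i$ such that, for every $s\in[1,\kappa]$, the function
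$$\varphi_s(t)=\sum_ic_i\big[\sigma(t-s\xi_i)-\sigma(-s\xi_i)\big]$$
satisfies (5). Lemma 4(a,b) for $s=1$ shows that bounded $D$ would force bounded $\beta$. Hence $D\to\infty$.

Let $x=2$ in the even case and $x=(\ln D)/\kappa$ in the odd case. We show that
$$\beta\le(1+o(1))\,xD^K/\kappa^{K-1}.\tag{9}$$
We may assume that $\beta\ge xD^K/\kappa^{K-1}$. For $s=1$, Lemma 4 gives $1+\tau_1=O(x)$ and $1+\tau_{j+1}\le C_KD(1+\tau_j)$. Iterating forward from $\tau_1$ and backward from $\tau_{K+1}=\beta$ yields
$$1+\tau_j=\Theta(xD^{j-1}),\qquad1\le j\le K+1.$$
Consequently, $\tau_j=\theta_j$ for $j\le K$ and $\kappa\theta_K=o(\beta)$. All positive thresholds, and the ratios of consecutive ones, tend to infinity. So for large $\beta$, the condition $t_-\le t_+$ of Lemma 4(b) holds for every $j$ under both styles $s=1$ and $s=\kappa$.

Let $\gamma_j(s)$ denote the levels of $\varphi_s$. By the formula for the level in Lemma 3, the difference $\gamma_j(\kappa)-\gamma_j(1)$ does not depend on $j$. One cell has level $O(D)$ under both styles. In the odd case it is the central cell, by Lemma 4(a). In the even case it is cell $1$, by Lemma 4(b). Therefore
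$$\gamma_j(\kappa)=\gamma_j(1)+O(D)\quad\text{for every }j.$$

Put $b_j=\kappa\theta_{j+1}$ for $j<K$, and $b_K=\beta$. Use the lower bound in Lemma 4(b) for $s=\kappa$ and the upper bound for $s=1$. For every $j$ with $\theta_j>0$, this gives
$$b_j-\ell(b_j)\le\gamma_j(\kappa)+2D\le D\big(\theta_j+\ell(\theta_j)\big)+O(D),$$
and so $b_j\le(1+o(1))D\theta_j$.

In the odd case, Lemma 4(a) for $s=\kappa$ gives $\theta_1\le(1+o(1))x$. In the even case, Lemma 4(c) for $s=\kappa$ gives $b_1\le(1+o(1))xD$. Chaining these inequalities proves (9).

In the even case, (9) is the claimed bound. In the odd case, it reads $\beta\le(1+o(1))(D/\kappa)^K\ln D$. If $D\ge\kappa\beta^{1/K}$, the claim is immediate. Otherwise $\ln D\le(1+o(1))(\ln\beta)/K$, and the claim follows by substitution.

*Part 2, upper bound.* Fix $R\in(1,D)$ and let $\varepsilon=D-R$. Define $x_1=0$ and $x_{j+1}=x_j+\varepsilon R^{j-1}$. Let $K$ be the least integer with $x_{K+1}\ge2\beta$, so that $K=\ln\beta/\ln R+O(1)$. Use the thresholds $x_1,\dots,x_K$ and the score curve
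$$\varphi=\sum_{j=1}^K(x_{j+1}-x_j)\,g_{x_j}.$$
This is a left Riemann sum for the nonincreasing integrand in (6). For $t\in[0,\beta]$, Lemma 2 gives
$$\varphi(t)\ge t-\int_{2\beta}^\infty2te^{t-\theta}\,d\theta\ge(1-2e^{-\beta})\,t.$$
Since $x_{j+1}-x_j=R(x_j-x_{j-1})$ for $j\ge2$, comparison with the right Riemann sum gives
$$\varphi(t)\le\varepsilon g_0(t)+R\int_0^\infty g_\theta(t)\,d\theta\le(R+\varepsilon/2)\,t.$$
As $R+\varepsilon/2<D$ and $\varphi$ is an odd function, Theorem 2 gives $D^*\le D$ for large $\beta$. The scale has $2K$ answers, and $R$ may be taken arbitrarily close to $D$.

*Part 2, lower bound.* Suppose that a scale has $D^*\le D$. We may assume that $K\le\ln\beta/\ln D$, so that $\ell(x)=O(\ln\beta)$ on $[0,\beta]$. Lemma 4(a) gives $\tau_1=O(\ln\beta)$. The inequality $t_+\le D(t_-+4)$ in Lemma 4(b) gives
$$\tau_{j+1}\le D\tau_j+O(\ln\beta),$$
with constants depending only on $D$. Hence $\beta=O(D^K\ln\beta)$, so $K\ge(1-o(1))\ln\beta/\ln D$. The scale has at least $2K$ answers. ∎

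### A.6 Proof of Theorem 5

Fix a style. At threshold $\theta$, the probability of a tie is $\sinh\theta/(\cosh t+\cosh\theta)$. Let $g(t)=\mathbb E_\theta\,g_\theta(t)$. The score curve is $\varphi=\frac3\alpha g+E$, where the even part is
$$E(t)=\frac\beta{\rho_-}\int_0^\beta f_s(\theta)\Big[\frac{\sinh\theta}{1+\cosh\theta}-\frac{\sinh\theta}{\cosh t+\cosh\theta}\Big]d\theta.$$
The bracket is nonnegative, and its integral over $[0,\beta]$ is
$$J(t)=\ln\frac{1+\cosh t}2-\ln\frac{\cosh t+\cosh\beta}{1+\cosh\beta}.$$
For $|t|\le\beta$, the first fraction lies in $[e^{|t|}/4,\,e^{|t|}]$ and the second lies in $[1,2]$. Since $J\le E\le(\rho_+/\rho_-)J$, we obtain
$$\max\{0,\ |t|-\ln8\}\le E(t)\le\frac{\rho_+}{\rho_-}\,|t|.$$

For $t\ge0$, the atom at zero and Lemma 2 give $\alpha\tanh(t/2)\le g(t)\le t/2$. The increasing concave function $3\tanh(t/2)$ equals $7/3>\ln8$ at $t=\ln8$, so it is at least $\min\{t,\ln8\}$. Therefore
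$$\varphi(t)\ge t\ \text{ on }[0,\beta],\qquad\varphi(t)\ge\frac{3}{2\alpha}\,t\ \text{ on }[-\beta,0].$$
As in (7), this implies $\varphi(v-v')\ge v-\frac3{2\alpha}v'$. The odd part of $\varphi$ has mean zero at $V'-V$, so
$$\mathbb E\,\varphi(V'-V)\le\frac{\rho_+}{\rho_-}\,\mathbb E|V'-V|\le\frac{2\rho_+}{\rho_-}\,\mathbb EV.$$
These two inequalities prove (4) with the stated $D$, for every style.

For the lower bounds, restrict the population to one style. Replacing ties by coin flips gives the binary format with margin $g$. By Corollary 1, its minimax distortion is at least
$$\frac{\beta}{g(\beta)}\ \sup_{0<t\le\beta}\frac{g(t)}t\ \ge\ \frac{\alpha\beta}2.$$

Finally, consider a majoritarian rule and two alternatives. Let a fraction $\delta$ of the population have utilities $(\beta,0)$ and the rest have $(0,\varepsilon)$, where $\delta/(1-\delta)=\alpha\tanh(\varepsilon/2)$. Then
$$\delta g(\beta)<\delta\le(1-\delta)g(\varepsilon).$$
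The second alternative is therefore strictly more likely to win, and the rule converges to it. The ratio of the two average utilities is $\alpha\beta\tanh(\varepsilon/2)/\varepsilon$, which tends to $\alpha\beta/2$ as $\varepsilon\to0$. ∎
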